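# The Capacity of Isotropic Function Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The component functions of the isotropic kernel machine depend on a description only through its distance to a center. We ask how much capacity this property allows when the radial profile is left free. For every family of profiles, we determine up to universal constants the worst-case Rademacher complexity of the resulting class on an infinite-dimensional Hilbert space. The profiles need not be monotone, continuous or positive definite, and the data need not be bounded. In particular, a single profile yields the rate $n^{-1/2}$ if and only if it is bounded and Lipschitz in the logarithm of the radius. We also obtain the exact order for data in a ball and, for monotone profiles, in every finite dimension. As an application, we derive a guaranteed risk for a machine with learned profiles which involves neither the kernel nor the number of categories.

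*AMS (2000) subject classification.* Primary 68Q32; Secondary 62H30, 60E15.

*Keywords and phrases.* Isotropy, Rademacher complexity, kernel machines, margin multi-category classifiers.

## 1 Introduction

The isotropic kernel machine (IKM) of Guermeur and Wicker (2025) scores each category by a function $x\mapsto R-a\|O-\kappa_x\|^p$, with $p\in[1,2]$. Its inventors motivate this choice by one geometric property: the level surfaces are hyperspheres of the feature space. Every function $x\mapsto\varphi(\|O-\kappa_x\|)$ is constant on the same hyperspheres, so isotropy gives no reason to prefer the powers. A reason could come from capacity control, since their analysis already meets a difficulty with the union over $p$. This raises a question which does not seem to have been considered. Which profiles $\varphi$ can an isotropic machine afford, and what does it cost to learn the profile together with the center?

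The dimension-free bounds available so far give sufficient conditions. They rely mainly on positive definiteness (Schoenberg 1938; Ying and Campbell 2010; Sriperumbudur 2016), or on a Lipschitz condition combined with a bound on the size of the data (Boedihardjo 2024).

This article answers the question for all families of profiles, with matching upper and lower bounds. The capacity is the sum of three one-dimensional quantities: the complexity of the family on the half-line, its range, and its modulus of continuity on a logarithmic scale. The main obstacle is that a sample can have structure at arbitrarily many scales and around arbitrarily many locations. We show that this costs only a constant factor.

Section 2 defines the function classes, and Section 3 characterizes their capacity. Section 4 derives a guaranteed risk. Section 5 compares the results with the literature, and Section 6 concludes. The technical lemmas and the proofs are in the appendices.

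## 2 The Function Classes

### 2.1 Theoretical Framework

Throughout, $\mathbf H$ is a real Hilbert space of dimension $d\in\mathbb N^*\cup\{\infty\}$, for instance the reproducing kernel Hilbert space $\mathbf H_\kappa$ of a kernel $\kappa$. The letter $K$ denotes a universal constant whose value may change at each occurrence. We write $A\asymp B$ when $A/K\leqslant B\leqslant KA$. The symbols $\wedge$ and $\vee$ stand for the minimum and the maximum, and $(\sigma_i)$ is a Rademacher sequence.

**Definition 1 (Uniform Rademacher complexity)** For a nonempty class $\mathcal F$ of real-valued functions on a set $\mathcal T$,

$$\bar R_n(\mathcal F)=\sup_{t_1,\dots,t_n\in\mathcal T}\ \mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(t_i).$$

This quantity dominates the usual Rademacher complexity under every distribution. The supremum of the latter over all distributions is at least $\bar R_n(\mathcal F)/e$ (Lemma 1).

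### 2.2 Profiles and Isotropic Classes

**Definition 2 (Isotropic class)** A *profile* is any function $\varphi:[0,\infty)\to\mathbb R$. The *isotropic class* generated by a nonempty family $\Phi$ of profiles is the following class of functions on $\mathbf H$:

$$\mathcal I(\Phi)=\{x\mapsto\varphi(\|x-O\|):\ \varphi\in\Phi,\ O\in\mathbf H\}.$$

**Definition 3 (Range and logarithmic modulus)** For $\beta>0$,

$$M_\Phi=\sup_{\varphi\in\Phi,\,r\geqslant0}\varphi(r)-\inf_{\varphi\in\Phi,\,r\geqslant0}\varphi(r),\qquad \omega_\Phi(\beta)=\sup_{\varphi\in\Phi}\ \sup_{0<r\leqslant s\leqslant e^\beta r}|\varphi(s)-\varphi(r)|.$$

For a single profile, we write $\mathcal I(\varphi)$, $M_\varphi$ and $\omega_\varphi$. We denote by $\mathrm{Lip}_{\ln}(\varphi)$ the Lipschitz constant of $\varphi\circ\exp$.

For a differentiable profile, $\mathrm{Lip}_{\ln}(\varphi)=\sup_{r>0}r|\varphi'(r)|$. None of these quantities is affected by a change of bandwidth $\varphi\mapsto\varphi(a\,\cdot)$.

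## 3 Characterization of the Capacity

### 3.1 Arbitrary Profiles

Our main result is the following one.

**Theorem 1** *For every family $\Phi$ of profiles and every $n\leqslant d$,*

$$\bar R_n(\mathcal I(\Phi))\asymp\bar R_n(\Phi)+\omega_\Phi\Big(\frac1{\sqrt n}\Big)+\frac{M_\Phi}{\sqrt n}.\tag{1}$$

*The upper bound also holds for $n>d$.*

**Corollary 1** *Suppose that $d=\infty$.*

1. *$\bar R_n(\mathcal I(\varphi))\to0$ if and only if $\varphi$ is bounded and $\varphi\circ\exp$ is uniformly continuous.*
2. *$\bar R_n(\mathcal I(\varphi))=O(n^{-1/2})$ if and only if $\varphi$ is bounded and $\mathrm{Lip}_{\ln}(\varphi)<\infty$.*
3. *For every family, $\bar R_n(\mathcal I(\Phi))\asymp\bar R_n(\Phi)+\sup_{\varphi\in\Phi}\bar R_n(\mathcal I(\varphi))$.*

The third assertion says that two costs add up: that of learning the profile when the center is known, and that of learning the center when the profile is known.

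Ordinary smoothness is a poor guide to capacity. The profile $\sin(\ln r)$, with any value at the origin, is discontinuous and has infinite variation, yet its rate is $n^{-1/2}$. The profile $\sin r$ is analytic with bounded derivatives, yet its complexity does not tend to zero. For $\alpha\in(0,1]$, the damped wave $(1+r)^{-\alpha}\sin r$ has the rate $n^{-\alpha/2}$.

The upper bound extends to the metric spaces of negative type, such as $L_1$. Indeed, the square root of their metric is Hilbertian (Schoenberg 1938), and replacing $\varphi(r)$ with $\varphi(r^2)$ at most doubles the modulus.

### 3.2 Bounded Descriptions

Hypothesis 1 of Guermeur and Wicker (2025) confines the data and the centers to the closed ball of radius $\frac12$ about the origin. Let $\mathcal I^\circ(\Phi)$ be the isotropic class restricted in this way. The profiles are then functions on $[0,1]$, and $M_\Phi$ and $\bar R_n(\Phi)$ are computed on this interval. For $r\in(0,1)$, set

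$$\ell(r)=\ln\frac r{\sqrt{1-r^2}},\qquad \omega^\circ_\Phi(\beta)=\sup_{\varphi\in\Phi}\ \sup_{|\ell(s)-\ell(r)|\leqslant\beta}|\varphi(s)-\varphi(r)|.$$

**Theorem 2** *For every family $\Phi$ of profiles on $[0,1]$ and every $n\leqslant d-2$,*

$$\bar R_n(\mathcal I^\circ(\Phi))\asymp\bar R_n(\Phi)+\omega^\circ_\Phi\Big(\frac1{\sqrt n}\Big)+\frac{M_\Phi}{\sqrt n}.$$

*The upper bound holds for every $n$. The lower bound remains true when the data and the centers lie on the boundary sphere.*

As an illustration, consider the profiles $R-ar^p$ with $R\in[0,1]$, $a\in(0,\Lambda]$ and any $p>0$. Their derivative with respect to $\ell$ has absolute value $apr^p(1-r^2)\leqslant\Lambda$. They are monotone, so Lemma 2 bounds $\bar R_n(\Phi)$, and the complexity is of order $(1+\Lambda)/\sqrt n$.

Theorem 2 also covers the ridge functions $x\mapsto\theta(\langle w,x\rangle)$ with $\|w\|,\|x\|\leqslant1$. The points $\frac12(x,\sqrt{1-\|x\|^2},0)$ and $\frac12(w,0,\sqrt{1-\|w\|^2})$ lie on the sphere, at a distance $r$ such that $\ell(r)=-\operatorname{artanh}\langle w,x\rangle$. In infinite dimension, a link function $\theta$ thus has the rate $n^{-1/2}$ exactly when it is bounded and $\theta\circ\tanh$ is Lipschitz. This condition is strictly weaker than the one required by Talagrand's contraction lemma.

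### 3.3 Finite Dimension

For monotone profiles, the dependence on the dimension can be determined as well.

**Theorem 3** *Let $\Phi$ be a family of nonincreasing profiles. For all $n$ and $d$, with $D=n\wedge d$,*

$$\bar R_n(\mathcal I(\Phi))\asymp\sqrt{\frac Dn}\ \omega_\Phi\Big(\frac1{\sqrt D}\Big)+\frac{M_\Phi}{\sqrt n}.$$

For $\alpha\in(0,1]$, the profile $(1-r^2)_+^\alpha$ therefore has a complexity of order $D^{(1-\alpha)/2}/\sqrt n$, whether its bandwidth is fixed or free. This interpolates, with no logarithmic factor, between the rate $\sqrt{D/n}$ of Euclidean balls and the dimension-free rate.

## 4 Guarantees on the Generalization Error

Let $(X,Y)$ be a random pair with values in $\mathcal X\times\{1,\dots,C\}$, where $C\geqslant2$, and let $(X_i,Y_i)_{1\leqslant i\leqslant m}$ be independent copies of it. The usual measurability conditions are assumed. For $g:\mathcal X\to\mathbb R^C$, the margin function is $\rho_g(x,k)=\frac12(g_k(x)-\max_{l\neq k}g_l(x))$. The risk and the empirical margin risk are

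$$L(g)=P(\rho_g(X,Y)\leqslant0),\qquad L_{\gamma,m}(g)=\frac1m\sum_{i=1}^m1\wedge\Big(1-\frac{\rho_g(X_i,Y_i)}\gamma\Big)_+.$$

**Definition 4 (Machine with learned profiles)** For a nonnegative and nonincreasing profile, set $\|\varphi\|_*=\varphi(0)\vee\mathrm{Lip}_{\ln}(\varphi)$. The class $\mathcal G$ consists of the functions $g$ with components $g_k(x)=\varphi_k(\|\kappa_x-O_k\|)$, where $O_k\in\mathbf H_\kappa$ and $\varphi_k$ is such a profile with $\|\varphi_k\|_*<\infty$.

**Theorem 4** *Let $\kappa$ be any kernel and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $g\in\mathcal G$ and all $\gamma>0$,*

$$L(g)\leqslant L_{\gamma,m}(g)+\frac K{\sqrt m}\Big(1+\frac1\gamma\sum_{k=1}^C\|\varphi_k\|_*\Big)+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

This result clarifies the role of the regularizer of the IKM. That machine has components $h_k(x)=R_k-a_k\|O_k-\kappa_x\|^p$, with $R_k\geqslant0$ and $a_k>0$. It minimizes $mL_{\gamma,m}(h)+\lambda\|\mathbf R_C\|_1$, where $\mathbf R_C=(R_k)_{1\leqslant k\leqslant C}$, each center being constrained to the convex hull of the examples of its category. Its published guaranteed risk depends on a bound on the coefficients $a_k$, which are not penalized.

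Let $h^+$ be the vector of the positive parts of the $h_k$. The profile $(R-ar^p)_+$ satisfies $\|\cdot\|_*=pR$ whatever the value of $a$. Furthermore, $\rho_{h^+}>0$ implies $\rho_h>0$, so that $L(h)\leqslant L(h^+)$. Theorem 4 thus has the following consequence.

**Corollary 2** *With probability at least $1-\delta$, every function $h$ of the IKM and every $\gamma>0$ satisfy*

$$L(h)\leqslant L_{\gamma,m}(h^+)+\frac K{\sqrt m}\Big(1+\frac{\|\mathbf R_C\|_1}\gamma\Big)+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

The penalty alone controls the capacity, provided that the margins are measured on $h^+$. This proviso cannot be dropped, and the dependence on $\|\mathbf R_C\|_1/\gamma$ cannot be improved.

**Proposition 1** *Let $C=2$ and $\gamma>0$.*

1. *Let $\kappa$ be a Gaussian kernel, let $X$ have no atom, and let $Y$ be uniform and independent of $X$. With probability $1-2^{1-m}$, the learning problem of the IKM has a global minimizer $h$ such that $\mathbf R_C=0$, $L_{\gamma,m}(h)=0$ and $L(h)\geqslant\frac12$.*
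2. *For every positive integer $D\leqslant m$ and the linear kernel on $\mathbb R^D$, there is a distribution such that*
$$\mathbb E\sup_{h:\ \|\mathbf R_C\|_1=4\gamma\sqrt D}\big(L(h)-L_{\gamma,m}(h^+)\big)\geqslant\frac14\sqrt{\frac Dm},$$
*where, as in Corollary 2, the centers are unconstrained.*

## 5 Comparative Study

The closest results can be grouped by method.

*Linearization.* A positive definite radial kernel, or a fixed power $p\leqslant2$ of the distance, becomes affine in a suitable feature space (Schoenberg 1938). Ivanov et al. (2026) use this to bound the VC dimension of balls with a margin on bounded domains. Uniformity over the bandwidth is known for Gaussian kernels and their mixtures (Ying and Campbell 2010; Sriperumbudur 2016). Combined with contraction, such arguments give the rate $n^{-1/2}$ for a number of individual profiles, and we claim no novelty for these cases.

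*Chain rules.* Chu and Raginsky (2023) study the composition of a class with a family of Lipschitz functions. Boedihardjo (2024) obtains the rate $n^{-1/2}$ for all Lipschitz functions of a linear form. This handles the profiles which are Lipschitz in $r^2$, with a constant that grows with the size of the data. It is the nearest predecessor of Theorems 1 and 2, and our single-scale estimate (Lemma 4) is a localized form of his argument.

*Combinatorial dimensions and nets.* Bounded monotone profiles inherit the rate $\sqrt{d/n}$ from Euclidean balls (Nolan and Pollard 1987; Joshi et al. 2011). Dimension-free covers appear in Phillips and Pourmahmood-Aghababa (2023) for standard kernels, and in Bucarelli et al. (2023) for powers of the distance. Alon et al. (2026) extract the optimal deviation bound from the fat-shattering dimension at one scale. Here that dimension is of order at least $\gamma^{-2}$ at scale $\gamma$ in all nontrivial cases, so a single scale gives no better rate than $n^{-1/4}$.

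Table 1 gives four examples.

**Table 1:** Bounds on the uniform Rademacher complexity

| Profiles | Data | Earlier bound known to us | Exact order |
|---|---|---|---|
| $r^p$, all $p\in[1,2]$ | ball | $(\ln n/n)^{1/4}$ (Guermeur and Wicker 2025) | $n^{-1/2}$ |
| all those with $\Vert\varphi\Vert_*\leqslant1$ | arbitrary | $\sqrt{d/n}$ | $n^{-1/2}$ |
| $(1-r^2)_+^\alpha$, $0<\alpha<1$ | $\mathbb R^d$, $d\leqslant n$ | $\sqrt{d/n}$ | $d^{(1-\alpha)/2}n^{-1/2}$ |
| $\sin(\ln r)$ | arbitrary | none | $n^{-1/2}$ |

Regarding Theorem 4, Lei et al. (2015) obtain a logarithmic dependence on $C$ for linear machines under an $\ell_1$-type constraint. The symmetry argument of Appendix E avoids this logarithm.

## 6 Conclusions and Open Problems

The capacity of an isotropic class on an infinite-dimensional Hilbert space can be read off its profiles, once the radius is put on a logarithmic scale. Isotropic machines can therefore learn their profiles nonparametrically at the rate $m^{-1/2}$, with no bound on the kernel or on the centers.

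Three problems remain open. The first is to extend Theorem 3 to profiles that are not monotone. The second is to identify the normed spaces in which the upper bound of Theorem 1 holds. The third is practical: our constants are large, and we have not tested whether training the IKM on $h^+$ improves its accuracy.

## References

Alon, N., Hanneke, S., Moran, S. and Waknine, T. (2026). Uniform convergence at optimal rate and scale. arXiv:2610.24336.

Bennett, K. and Bredensteiner, E. (2000). Duality and geometry in SVM classifiers. In *ICML 2000*, pp. 57–64.

Boedihardjo, M. (2024). Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bucarelli, M., Larsen, M., Schwiegelshohn, C. and Toftrup, M. (2023). On generalization bounds for projective clustering. In *NeurIPS* 36.

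Chu, Y. and Raginsky, M. (2023). A chain rule for the expected suprema of Bernoulli processes. arXiv:2304.14474.

Guermeur, Y. and Wicker, N. (2025). Isotropic kernel machine. *Sankhyā A*. doi:10.1007/s13171-025-00386-w.

Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.* **17**, 1–40.

Ivanov, G., Jung, A. and Naszódi, M. (2026). The VC dimension of partial concept classes via Radon's theorem. arXiv:2607.10751.

Joshi, S., Kommaraju, R., Phillips, J. and Venkatasubramanian, S. (2011). Comparing distributions and shapes using the kernel distance. In *SoCG 2011*.

Kolmogorov, A. and Tihomirov, V. (1961). ε-entropy and ε-capacity of sets in functional spaces. *Amer. Math. Soc. Transl. Ser. 2* **17**, 277–364.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lei, Y., Dogan, U., Binder, A. and Kloft, M. (2015). Multi-class SVMs: from tighter data-dependent generalization bounds to novel algorithms. In *NIPS* 28.

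Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In *ALT 2016*, pp. 3–17.

Mohri, M., Rostamizadeh, A. and Talwalkar, A. (2018). *Foundations of Machine Learning*, 2nd edn. MIT Press.

Nolan, D. and Pollard, D. (1987). U-processes: rates of convergence. *Ann. Stat.* **15**, 780–799.

Phillips, J. and Pourmahmood-Aghababa, H. (2023). For kernel range spaces a constant number of queries are sufficient. arXiv preprint.

Schoenberg, I. (1938). Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* **44**, 522–536.

Sriperumbudur, B. (2016). On the optimal estimation of probability measures in weak and strong topologies. *Bernoulli* **22**, 1839–1893.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Ying, Y. and Campbell, C. (2010). Rademacher chaos complexities for learning the kernel problem. *Neural Comput.* **22**, 2858–2886.

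## Appendix A: Technical Lemmas

We write $S_n=n\bar R_n$ and $S_0=0$. For a bounded set $T\subset\mathbb R^n$, let $Z_T=\sup_{t\in T}\sum_i\sigma_it_i$, and let $G(T)$ be the expectation of the same supremum with standard Gaussian coefficients. We denote by $\mathcal N(\epsilon,T)$ the covering number of $T$ for the norm $\|t\|_{(n)}=\|t\|_2/\sqrt n$. The following classical results will be used.

**(F1)** *Lévy's inequality* (Ledoux and Talagrand 1991, Proposition 2.3):
$$\mathbb E\max_{j\leqslant n}\sup_{t\in T}\Big|\sum_{i\leqslant j}\sigma_it_i\Big|\leqslant2\,\mathbb E\sup_{t\in T}\Big|\sum_{i\leqslant n}\sigma_it_i\Big|.$$

**(F2)** *Concentration* (Boucheron et al. 2013, Theorem 6.10). If $\|t\|_2\leqslant v$ on $T$, then $P(Z_T>\mathbb EZ_T+u)\leqslant e^{-u^2/(8v^2)}$ for $u>0$. By integration, $\mathbb E(Z_T-\mathbb EZ_T)_+^4\leqslant128v^4$. If moreover $Z_T\geqslant0$, then $(\mathbb EZ_T^2)^{1/2}\leqslant\mathbb EZ_T+3v$.

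**(F3)** *Talagrand's majorizing measure theorem* (Vershynin 2018, Chapter 8):
$$\sqrt{2/\pi}\ \mathbb EZ_T\leqslant G(T)\asymp\inf\ \sup_{t\in T}\sum_{j\geqslant0}2^{j/2}\operatorname{dist}(t,T_j).$$
The distance is Euclidean, and the infimum is over the sequences of subsets $T_j\subset T$ with $|T_0|=1$ and $|T_j|\leqslant2^{2^j}$.

**(F4)** *Sudakov's and Dudley's inequalities* (Vershynin 2018, Chapters 7 and 8):
$$\epsilon\sqrt{n\ln\mathcal N(\epsilon,T)}\leqslant KG(T),\qquad\mathbb EZ_T\leqslant K\sqrt n\int_0^\infty\sqrt{\ln\mathcal N(u,T)}\,\mathrm du.$$

**(F5)** *Pseudo-dimension* (van der Vaart and Wellner 1996, Theorem 2.6.7). The pseudo-dimension of $T$ is the VC dimension of the sets $\{(i,u):t_i\geqslant u\}$, $t\in T$. If it is at most $V$, with $V\geqslant1$, and $T\subset[-B,B]^n$, then $\mathcal N(\epsilon,T)\leqslant(KB/\epsilon)^{KV}$ for $0<\epsilon\leqslant B$.

**Lemma 1** *For every class $\mathcal F$ and $1\leqslant k\leqslant n$,*
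$$0\leqslant S_k(\mathcal F)\leqslant S_n(\mathcal F)\qquad\text{and}\qquad S_k(\mathcal F)\leqslant3\sqrt{k/n}\ S_n(\mathcal F).$$
*The supremum over all distributions of the Rademacher complexity of $\mathcal F$ is at least $\bar R_n(\mathcal F)/e$.*

*Proof* The first assertion follows from Jensen's inequality. Let $(\xi_i)$ be a finite sequence of identically distributed integrable variables whose joint law is invariant under changes of signs. It has the law of $(\sigma_i|\xi_i|)$, so Jensen's inequality also gives

$$\mathbb E\sup_f\sum_i\xi_if(t_i)\geqslant\mathbb E|\xi_1|\cdot\mathbb E\sup_f\sum_i\sigma_if(t_i).\tag{2}$$

Repeat each of $k$ points $q=\lfloor n/k\rfloor\geqslant n/(2k)$ times, and let $\xi_i$ be the sum of the signs attached to the $i$th point. By Hölder's inequality,

$$\mathbb E|\xi_1|\geqslant(\mathbb E\xi_1^2)^{3/2}(\mathbb E\xi_1^4)^{-1/2},\tag{3}$$

which is at least $\sqrt{q/3}$. Hence $S_n\geqslant S_{qk}\geqslant\sqrt{n/(6k)}\,S_k$.

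For the last assertion, draw $n$ times uniformly from $n$ given points, and define $\xi_i$ in the same way. Then (2) applies, with $\mathbb E|\xi_1|\geqslant(1-1/n)^{n-1}\geqslant1/e$. ∎

**Lemma 2** *Let $\Psi$ be a family of profiles with values in $[-1,1]$, and let $r_1,\dots,r_n\geqslant0$. Then*
$$\mathbb E\sup_{\psi\in\Psi,\,s\geqslant0}\Big|\sum_{i:\,r_i\leqslant s}\sigma_i\psi(r_i)\Big|\leqslant4S_n(\Psi)+2\sqrt n,$$
*and the same holds with $r_i>s$ in place of $r_i\leqslant s$. For $\Psi=\{1\}$, the bound is $2\sqrt n$. Every family $\Phi$ of nonincreasing profiles satisfies $S_n(\Phi)\leqslant2M_\Phi\sqrt n$.*

*Proof* Set $X_\psi=\sum_i\sigma_i\psi(r_i)$ and fix $\psi_0\in\Psi$. Then
$$\sup_\psi|X_\psi|\leqslant|X_{\psi_0}|+\sup_\psi(X_\psi-X_{\psi_0})+\sup_\psi(X_{\psi_0}-X_\psi),$$
and the right-hand side has expectation at most $\sqrt n+2S_n(\Psi)$. Sort the $r_i$ and apply (F1).

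For the last assertion, add a common constant to the profiles so that their values lie in $[0,M_\Phi]$. This does not change $S_n$. Then $\varphi(r)=\int_0^{M_\Phi}\mathbb 1_{\{\varphi(r)>u\}}\mathrm du$, each set $\{\varphi>u\}$ is an initial interval, and the case $\Psi=\{1\}$ applies. ∎

**Lemma 3** *Given a profile $\varphi$ and $\beta>0$, define $\tilde\varphi$ as follows: $\tilde\varphi(0)=\varphi(0)$, and $\tilde\varphi\circ\exp$ is the piecewise affine interpolant of $\varphi\circ\exp$ on the grid $\beta\mathbb Z$. Then*
$$\|\varphi-\tilde\varphi\|_\infty\leqslant\omega_\varphi(\beta),\qquad\mathrm{Lip}_{\ln}(\tilde\varphi)\leqslant\omega_\varphi(\beta)/\beta.$$
*This operation preserves monotonicity, as well as upper and lower bounds on the values.*

*Proof* On each cell of the grid, $\varphi\circ\exp$ oscillates by at most $\omega_\varphi(\beta)$, and the interpolant is a convex combination of its values at the two endpoints. ∎

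The next lemma deals with a single scale. Its proof follows the product chaining of Boedihardjo (2024).

**Lemma 4** *Let $v_1,\dots,v_n$ belong to the unit ball of a Hilbert space, let $t_1,\dots,t_n\in[0,1]$ and let $\eta\in(0,2]$. Set*
$$Z=\sup\Big|\sum_{i=1}^n\sigma_i\big(\theta(t_i+\langle w,v_i\rangle)-\theta(t_i)\big)\Big|,$$
*where the supremum is over $\|w\|\leqslant\eta$ and all $1$-Lipschitz functions $\theta$. Then $\mathbb EZ^2\leqslant K\eta n$.*

*Proof* The set $U=\{(\langle w,v_i\rangle)_i:\|w\|\leqslant\eta\}$ satisfies $G(U)\leqslant\eta\sqrt n$. By (F3), it has subsets $U_j$ with $|U_j|\leqslant2^{2^j}$ and
$$\sup_{u\in U}\sum_{j\geqslant0}2^{j/2}\operatorname{dist}(u,U_j)\leqslant K\eta\sqrt n.$$

We may restrict $\theta$ to the set $\Theta$ of $1$-Lipschitz functions on $[-2,3]$ that vanish at $0$. Its $\epsilon$-entropy in the uniform norm is at most $K/\epsilon$ (Kolmogorov and Tihomirov 1961). It therefore has $K2^{-j}$-nets $\Theta_j\subset\Theta$ with $|\Theta_j|\leqslant2^{2^j}$.

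Let $F(\theta,u)=(\theta(t_i+u_i)-\theta(t_i))_i$ and $T=F(\Theta\times U)$. This set is symmetric, so $Z=Z_T$. It lies in $[-\eta,\eta]^n$, and
$$\|F(\theta,u)-F(\theta',u')\|_2\leqslant\|u-u'\|_2+2\sqrt n\,\big(\eta\wedge\|\theta-\theta'\|_\infty\big).$$
Apply (F3) with $T_0=\{0\}$ and $T_{j+1}=F(\Theta_j\times U_j)$. Splitting the series at $2^{-j}=\eta$, we get
$$\mathbb EZ\leqslant K\eta\sqrt n+K\sqrt n\sum_{j\geqslant0}2^{j/2}(\eta\wedge2^{-j})\leqslant K\sqrt{\eta n}.$$
The conclusion follows from (F2) with $v=\eta\sqrt n$. ∎

The proof of Theorem 1 cuts each profile at a radius that depends on the center. The following two lemmas handle the outer part and the inner part respectively.

**Lemma 5** *Let $\Psi$ be a family of profiles with values in $[-1,1]$ and $\mathrm{Lip}_{\ln}\leqslant1$. For all $x_1,\dots,x_n\in\mathbf H$,*
$$\mathbb E\sup\sum_{i=1}^n\sigma_i\,\psi(\|x_i-O\|\vee s)\leqslant4S_n(\Psi)+K\sqrt n,$$
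*where the supremum is over $\psi\in\Psi$, $s\geqslant0$ and $\|O\|\leqslant15s$.*

*Proof* Let $f(x)=\psi(\|x-O\|\vee s)$. If $s>0$, let $k\in\mathbb Z$ be defined by $2^{k-1}<30s\leqslant2^k$, so that $\|O\|\leqslant2^{k-1}$. Set
$$f_0(x)=f(0)\,\mathbb 1_{\{\|x\|\leqslant2^k\}}+\psi(\|x\|)\,\mathbb 1_{\{\|x\|>2^k\}}.$$
If $s=0$, use the same formula with $0$ in place of $2^k$. In that case $O=0$ and $f_0=f$. By Lemma 2,
$$\mathbb E\sup\sum_i\sigma_if_0(x_i)\leqslant4S_n(\Psi)+4\sqrt n.$$

It remains to treat $f-f_0$ for $s>0$. This function vanishes at the origin. For $l\in\mathbb Z$, let $I_l=\{i:2^{l-1}<\|x_i\|\leqslant2^l\}$ and
$$Z_{k,l}=\sup\Big|\sum_{i\in I_l}\sigma_i(f-f_0)(x_i)\Big|,$$
the supremum being over the triples $(\psi,s,O)$ with the given value of $k$. We claim that

$$\mathbb EZ_{k,l}^2\leqslant K\,2^{-|k-l|}\,|I_l|.\tag{4}$$

Put $\eta=2^{-|k-l|}$ and, for $i\in I_l$, $y_i=2^{-l}x_i$.

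*Case $l>k$.* Both $\|x_i\|$ and $\|x_i-O\|$ are at least $2^{l-2}$, which is at least $s$. The function $\theta(u)=\psi\big(2^l\sqrt{u\vee\frac1{16}}\big)$ is $8$-Lipschitz, and
$$(f-f_0)(x_i)=\theta\big(\|y_i\|^2+\langle w,y_i\rangle+b\big)-\theta\big(\|y_i\|^2\big),$$
with $w=-2^{1-l}O$ and $b=4^{-l}\|O\|^2$. Here $\|w\|\leqslant\eta$ and $0\leqslant b\leqslant\eta$. Inequality (4) follows from Lemma 4, applied with $v_i=(y_i,1)/\sqrt2$, $t_i=\|y_i\|^2$ and the radius $2\eta$.

*Case $l\leqslant k$.* The function $\theta(u)=\psi\big(\sqrt{(\|O\|^2+4^ku)\vee s^2}\big)$ is Lipschitz with constant $4^k/(2s^2)\leqslant1800$, and
$$(f-f_0)(x_i)=\theta\big(\langle w,y_i\rangle+\eta^2\|y_i\|^2\big)-\theta(0),$$
with $w=-2^{l+1}4^{-k}O$. Again $\|w\|\leqslant\eta$. Inequality (4) follows from Lemma 4, applied with $v_i=(y_i,\|y_i\|^2)/\sqrt2$, $t_i=0$ and the radius $2\eta$.

We now sum along the diagonals $l-k=j$:
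$$\sup\sum_i\sigma_i(f-f_0)(x_i)\leqslant\sup_k\sum_{j\in\mathbb Z}Z_{k,k+j}\leqslant\sum_{j\in\mathbb Z}\Big(\sum_{k\in\mathbb Z}Z_{k,k+j}^2\Big)^{1/2}.$$
Since $\sum_l|I_l|\leqslant n$, Jensen's inequality and (4) bound the expectation by $K\sqrt n\sum_j2^{-|j|/2}\leqslant K\sqrt n$. ∎

For a profile $\psi$ and $s\geqslant0$, define the *truncation* $\psi_s(r)=\psi(r\wedge s)-\psi(s)$. It vanishes for $r\geqslant s$, and

$$\psi(r)=\psi_s(r)+\psi(r\vee s),\qquad(\psi_s)_t=\psi_{s\wedge t}.\tag{5}$$

Given $x_1,\dots,x_n$, let the *median radius* $q(O)$ be the $(\lfloor n/2\rfloor+1)$th smallest of the distances $\|x_i-O\|$. The function $q$ is $1$-Lipschitz. Counting multiplicities, the open ball with center $O$ and radius $q(O)$ contains at most $\lfloor n/2\rfloor$ of the points, and the closed ball contains more than $n/2$ of them.

**Lemma 6** *Let $\Psi$ be a family of profiles with values in $[-1,1]$ which is closed under truncation. With $s(O)=q(O)/5$,*
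$$\mathbb E\sup_{\psi\in\Psi,\,O\in\mathbf H}\sum_{i=1}^n\sigma_i\,\psi_{s(O)}(\|x_i-O\|)\leqslant S_{\lfloor n/2\rfloor}(\mathcal I(\Psi))+4\sqrt n.$$

*Proof* Only the indices in $J(O)=\{i:\|x_i-O\|<s(O)\}$ contribute to the sum. We split the centers with $J(O)\neq\emptyset$ into groups by a Vitali-type selection. At step $k$, choose among the remaining centers one, $O_k$, that maximizes $|J(O)|$. Let $\Gamma_k$ be the set of the remaining centers $O$ such that $J(O)\cap J(O_k)\neq\emptyset$, and remove it.

The sets $J(O_k)$ are nonempty and disjoint, so the procedure terminates. Their cardinalities are nonincreasing, so

$$\forall O\in\Gamma_k,\qquad|J(O)|\leqslant|J(O_k)|\leqslant n/k.\tag{6}$$

Let $O\in\Gamma_k$, $s=s(O)$ and $s'=s(O_k)$. Then $\|O-O_k\|<s+s'$. Since $q$ is $1$-Lipschitz, $5s\leqslant5s'+s+s'$, that is, $s\leqslant\frac32s'$. Every $i\in J(O)$ therefore satisfies
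$$\|x_i-O_k\|<2s+s'\leqslant4s'<q(O_k).$$
Thus all the sets $J(O)$, $O\in\Gamma_k$, lie in one set of at most $\lfloor n/2\rfloor$ indices.

Let $Z_k$ be the supremum of the statement restricted to $O\in\Gamma_k$. Since $\Psi$ is closed under truncation, $\mathbb EZ_k\leqslant S_{\lfloor n/2\rfloor}(\mathcal I(\Psi))$. By (6), (F2) applies to $Z_k$ with $v^2=n/k$. Consequently,
$$\mathbb E\max_k(Z_k-\mathbb EZ_k)_+\leqslant\Big(128\,n^2\sum_{k\geqslant1}k^{-2}\Big)^{1/4}\leqslant4\sqrt n.$$
The centers with $J(O)=\emptyset$ give a null sum, and the lemma follows. ∎

The lower bounds use the orthogonal configuration which is standard for margin classifiers.

**Lemma 7** *For every family $\Phi$ and every positive integer $D\leqslant n\wedge d$,*
$$S_n(\mathcal I(\Phi))\geqslant\max\Big\{S_n(\Phi),\ \frac{\sqrt n}6M_\Phi,\ \frac{\sqrt{nD}}6\,\omega_\Phi(D^{-1/2})\Big\}.$$

*Proof* For the first bound, take $O=0$ and points on a ray. The second one follows from $S_1(\mathcal I(\Phi))=M_\Phi/2$ and Lemma 1.

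For the third one, let $0<r\leqslant s$ with $\ln(s/r)\leqslant D^{-1/2}$. Set
$$A^2=\frac{r^2+s^2}2,\qquad\tau=\frac{s^2-r^2}{s^2+r^2}=\tanh\ln\frac sr\leqslant D^{-1/2},$$
and choose $\alpha$ such that $\sin2\alpha=\tau\sqrt D$. Let $e_1,\dots,e_D$ be orthonormal. For $\varepsilon\in\{-1,1\}^D$, put
$$x_i=A\cos\alpha\ e_i,\qquad O_\varepsilon=\frac{A\sin\alpha}{\sqrt D}\sum_{j=1}^D\varepsilon_je_j.$$
Then $\|x_i-O_\varepsilon\|^2=A^2(1-\tau\varepsilon_i)$, which equals $r^2$ or $s^2$ according to the sign $\varepsilon_i$. Hence $S_D(\mathcal I(\Phi))\geqslant\frac D2|\varphi(s)-\varphi(r)|$ for every $\varphi\in\Phi$. Take the supremum and apply Lemma 1. ∎

## Appendix B: Proof of Theorem 1

The lower bound is Lemma 7 with $D=n$. We prove the upper bound, in any dimension, in two steps.

*Step 1: Lipschitz profiles.* Suppose that the profiles of $\Phi$ take their values in $[0,1]$ and satisfy $\mathrm{Lip}_{\ln}\leqslant1$. We show that

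$$S_n(\mathcal I(\Phi))\leqslant K\big(S_n(\Phi)+\sqrt n\big).\tag{7}$$

Let $\Psi=\{\varphi_s:\varphi\in\Phi,\ s\geqslant0\}$ and $A_n=S_n(\mathcal I(\Psi))$. By (5), $\Psi$ satisfies the hypotheses of Lemmas 5 and 6. On any finite set of radii, $\varphi=\varphi_s+\varphi(s)$ for $s$ large enough. Furthermore, $\varphi_s(r)=(\varphi(r)-\varphi(s))\mathbb 1_{\{r\leqslant s\}}$. The first observation, and the second one combined with Lemma 2, give

$$S_n(\mathcal I(\Phi))\leqslant A_n+\sqrt n,\qquad S_n(\Psi)\leqslant4S_n(\Phi)+4\sqrt n.\tag{8}$$

Fix $x_1,\dots,x_n$, and let $c$ be a point of the sample whose median radius is smallest. This choice is borrowed from robust estimation (see Hsu and Sabato 2016). Every $O\in\mathbf H$ is within distance $q(O)$ of some $x_i$, so $q(c)\leqslant q(x_i)\leqslant2q(O)$. The closed median balls around $O$ and $c$ each contain more than half of the sample, so they intersect. Hence
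$$\|O-c\|\leqslant q(O)+q(c)\leqslant3q(O)=15\,s(O).$$

Translate the sample so that $c=0$. By (5),
$$\psi(\|x_i-O\|)=\psi_{s(O)}(\|x_i-O\|)+\psi\big(\|x_i-O\|\vee s(O)\big).$$
Apply Lemma 6 to the first term and Lemma 5 to the second one. Taking the supremum over the samples yields
$$A_n\leqslant A_{\lfloor n/2\rfloor}+4S_n(\Psi)+K\sqrt n.$$
We iterate this inequality down to $A_0=0$. By Lemma 1, $S_{\lfloor n/2^j\rfloor}(\Psi)\leqslant3\cdot2^{-j/2}S_n(\Psi)$, so
$$A_n\leqslant\sum_{j\geqslant0}2^{-j/2}\big(12S_n(\Psi)+K\sqrt n\big).$$
Together with (8), this proves (7).

*Step 2: General profiles.* We may assume that $0<M_\Phi<\infty$ and that the values lie in $[0,M_\Phi]$. Let $\beta=n^{-1/2}$, $\omega=\omega_\Phi(\beta)$ and $N=M_\Phi\vee(\omega/\beta)$. Let $\tilde\Phi$ be the family of interpolants given by Lemma 3. Replacing $\Phi$ with $\tilde\Phi$ changes each of $\bar R_n(\Phi)$ and $\bar R_n(\mathcal I(\Phi))$ by at most $\omega$. Inequality (7) applies to $\tilde\Phi/N$. Therefore
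$$\bar R_n(\mathcal I(\Phi))\leqslant\omega+K\Big(\bar R_n(\Phi)+\omega+\frac N{\sqrt n}\Big).$$
Since $N/\sqrt n\leqslant M_\Phi/\sqrt n+\omega$, this is the upper bound in (1). ∎

*Proof of Corollary 1* A single profile has $\bar R_n(\{\varphi\})=0$, which gives the first assertion. The modulus is nondecreasing and subadditive. Thus $\omega_\varphi(n^{-1/2})=O(n^{-1/2})$ holds exactly when $\varphi\circ\exp$ is Lipschitz, which gives the second one. For the third one, note that $\omega_\Phi=\sup_\varphi\omega_\varphi$. Comparing each profile with its value at $0$ and using Lemma 1, we also have
$$\sup_\varphi M_\varphi\leqslant M_\Phi\leqslant2\sup_\varphi M_\varphi+2S_1(\Phi)\leqslant2\sup_\varphi M_\varphi+6\sqrt n\,\bar R_n(\Phi).$$
It remains to apply (1) to $\Phi$ and to each of its members. ∎

## Appendix C: Proof of Theorem 2

*Upper bound.* Let $r_0=2^{-1/2}$. For $u\geqslant0$, set
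$$\varphi^{(1)}(u)=\varphi(u\wedge r_0),\qquad\varphi^{(2)}(u)=\varphi\Big(\sqrt{1-(u\wedge r_0)^2}\Big),$$
and let $\Phi^{(1)}$ and $\Phi^{(2)}$ be the corresponding families. For $r\in[0,1]$,
$$\varphi(r)=\varphi^{(1)}(r)+\varphi^{(2)}\big(\sqrt{1-r^2}\big)-\varphi(r_0).$$
By the parallelogram law, $1-\|x-O\|^2=\|\hat x-\hat O\|^2$ in $\mathbf H\oplus\mathbb R^2$, where
$$\hat x=\Big(x,\sqrt{\tfrac12-2\|x\|^2},0\Big),\qquad\hat O=\Big(-O,0,\sqrt{\tfrac12-2\|O\|^2}\Big).$$
Every function of $\mathcal I^\circ(\Phi)$ is thus the sum of a function of $\mathcal I(\Phi^{(1)})$, a function of $\mathcal I(\Phi^{(2)})$ evaluated at $\hat x$, and a constant. The constants contribute at most $M_\Phi/\sqrt n$.

For $j\in\{1,2\}$, we have $\bar R_n(\Phi^{(j)})\leqslant\bar R_n(\Phi)$ and $M_{\Phi^{(j)}}\leqslant M_\Phi$. Moreover, $\ell(\sqrt{1-u^2})=-\ell(u)$, and $u\ell'(u)=(1-u^2)^{-1}\leqslant2$ on $(0,r_0]$. Hence $\omega_{\Phi^{(j)}}(\beta)\leqslant\omega^\circ_\Phi(2\beta)\leqslant2\omega^\circ_\Phi(\beta)$, and the upper bound follows from Theorem 1.

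*Lower bound.* On a circle of radius $\frac12$, every distance in $[0,1]$ from a given point is attained. The terms $\bar R_n(\Phi)$ and $M_\Phi/\sqrt n$ are therefore obtained as in Lemma 7.

Let $0<r<s<1$ with $\ell(s)-\ell(r)\leqslant n^{-1/2}$. Suppose first that $r^2+s^2\leqslant1$, and write $r^2+s^2=\sin^2\alpha$. We have
$$\tau=\frac{s^2-r^2}{s^2+r^2}\leqslant\ln\frac sr\leqslant\ell(s)-\ell(r)\leqslant n^{-1/2}.$$
Let $e_1,\dots,e_{n+2}$ be orthonormal. For $\varepsilon\in\{-1,1\}^n$, put $w_\varepsilon=\tau\sum_{j\leqslant n}\varepsilon_je_j+\sqrt{1-n\tau^2}\,e_{n+1}$ and
$$x_i=\tfrac12(\sin\alpha\ e_i+\cos\alpha\ e_{n+2}),\qquad O_\varepsilon=\tfrac12(\sin\alpha\ w_\varepsilon+\cos\alpha\ e_{n+2}).$$
These points lie on the sphere, and $\|x_i-O_\varepsilon\|^2=\frac12(r^2+s^2)(1-\tau\varepsilon_i)$ equals $r^2$ or $s^2$ according to $\varepsilon_i$.

If $r^2+s^2>1$, apply this construction to the pair $(\sqrt{1-s^2},\sqrt{1-r^2})$ and replace $O_\varepsilon$ with $-O_\varepsilon$. The distances are again $r$ and $s$, because $\|x+O\|^2=1-\|x-O\|^2$ on the sphere. In both cases, $\bar R_n(\mathcal I^\circ(\Phi))\geqslant\frac12|\varphi(s)-\varphi(r)|$ for every $\varphi\in\Phi$. ∎

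## Appendix D: Proof of Theorem 3

The lower bound is Lemma 7. For $d\geqslant n$, the upper bound follows from Theorem 1 and Lemma 2.

Let $\Phi_*$ be the family of all nonincreasing profiles with values in $[0,1]$ and $\mathrm{Lip}_{\ln}\leqslant1$. By (7) and Lemma 2, in every dimension,

$$\forall k\in\mathbb N^*,\qquad S_k(\mathcal I(\Phi_*))\leqslant K\sqrt k.\tag{9}$$

Suppose now that $d<n$, and set $\beta=d^{-1/2}$. The cases $M_\Phi\in\{0,\infty\}$ are trivial. Otherwise, after a shift and a division by $M_\Phi\vee(\omega_\Phi(\beta)/\beta)$, the profiles take their values in $[0,1]$ and $\omega_\Phi(\beta)\leqslant\beta$. We have to show that $S_n(\mathcal I(\Phi))\leqslant K\sqrt n$.

Fix $x_1,\dots,x_n$. With each pair $(\varphi,O)$, associate the vectors
$$f=\big(\varphi(\|x_i-O\|)\big)_i,\qquad\tilde f=\big(\tilde\varphi(\|x_i-O\|)\big)_i,$$
where $\tilde\varphi\in\Phi_*$ is given by Lemma 3. Let $\Delta\subset[-\beta,\beta]^n$ be the set of the differences $f-\tilde f$. By (9), it suffices to prove that $\mathbb EZ_\Delta\leqslant K\sqrt n$. Since $\beta\sqrt d=1$, this follows from Dudley's inequality once we have established that

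$$\forall\epsilon\in(0,1],\qquad\ln\mathcal N(5\epsilon\beta,\Delta)\leqslant\frac{Kd}\epsilon\ln\frac2\epsilon.\tag{10}$$

*A coarse net.* Let $T\subset\mathbb R^n$ be the trace of $\mathcal I(\Phi_*)$ on the sample. It contains $0$. Repeat each point $q$ times, apply (9) with $k=qn$, and divide by $\sqrt q$. As $q\to\infty$, the central limit theorem and Fatou's lemma give $G(T)\leqslant K\sqrt n$. By Sudakov's inequality, $T$ has a $\beta$-net $T'$ with $\ln|T'|\leqslant K\beta^{-2}=Kd$.

*Staircase profiles.* Let $\eta=\epsilon\beta$ and $J=\lfloor1/\eta\rfloor$. Let $\mathcal V$ be the trace on the sample of the isotropic class generated by the nonincreasing profiles with values in $\{0,\eta,\dots,J\eta\}$. Rounding down shows that $f$ and $\tilde f$ are each within uniform distance $\eta$ of an element of $\mathcal V$.

For $v\in\mathcal V$ with center $O$, the superlevel sets are traces of balls about $O$. Hence there are real numbers $b_1,\dots,b_J$ such that, for $0<u\leqslant J\eta$,
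$$v_i\geqslant u\iff2\langle O,x_i\rangle+b_{\lceil u/\eta\rceil}-\|x_i\|^2>0.$$
These functions of $(i,u)$ lie in a vector space of dimension at most $d+J+1$. No pair with $u\notin(0,J\eta]$ belongs to a shattered set. The pseudo-dimension of $\mathcal V$ is therefore at most $d+J+1\leqslant3d/\epsilon$.

*Local refinement.* For $t\in T'$, let $\pi_t(v)$ be the vector $v-t$ with each coordinate clipped to $[-2\beta/\epsilon,2\beta/\epsilon]$. This map acts on each coordinate by a nondecreasing $1$-Lipschitz function, so it does not increase the pseudo-dimension. By (F5), $\pi_t(\mathcal V)$ has an $\eta$-net $\mathcal V_t$ with $\ln|\mathcal V_t|\leqslant(Kd/\epsilon)\ln(2/\epsilon)$. Both $\pi_t(f)$ and $\pi_t(\tilde f)$ are within distance $2\eta$ of $\mathcal V_t$.

Given $(\varphi,O)$, choose $t\in T'$ with $\|\tilde f-t\|_{(n)}\leqslant\beta$. The set $E=\{i:|\tilde f_i-t_i|>\beta/\epsilon\}$ has at most $\epsilon^2n$ elements. Outside $E$ no clipping occurs, so $\pi_t(f)-\pi_t(\tilde f)$ and $f-\tilde f$ agree there. On $E$, each coordinate of the former lies between $0$ and the corresponding coordinate of the latter, so they differ by at most $\beta$. Thus
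$$\big\|(f-\tilde f)-\big(\pi_t(f)-\pi_t(\tilde f)\big)\big\|_{(n)}\leqslant\epsilon\beta=\eta.$$
It follows that $\bigcup_{t\in T'}(\mathcal V_t-\mathcal V_t)$ is a $5\eta$-net of $\Delta$, which proves (10). ∎

## Appendix E: Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4* Replacing $g$ with $g/\gamma$, we may take $\gamma=1$. For $B\in\mathbb N^*$, let $\mathcal G_B$ be the set of the functions $g\in\mathcal G$ for which the numbers $b_k=\|\varphi_k\|_*$ satisfy $\sum_kb_k\leqslant B$. Note that $\varphi_k\in b_k\Phi_*$.

Let $g_{(2)}(x)$ be the second largest of the values $g_k(x)$, counted with multiplicity. The margin loss is unchanged if $\rho_g(x,y)$ is replaced with $\frac12(g_y(x)-g_{(2)}(x))$. Indeed, the two quantities are equal when the first one is positive, and both are nonpositive otherwise. Fix a sample $(x_i,y_i)_{1\leqslant i\leqslant m}$. By Talagrand's contraction lemma, the empirical Rademacher complexity of the loss class is at most $(Q_1+Q_2)/(2m)$, where
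$$Q_1=\mathbb E\sup_{g\in\mathcal G_B}\sum_i\sigma_ig_{y_i}(x_i),\qquad Q_2=\mathbb E\sup_{g\in\mathcal G_B}\sum_i\sigma_ig_{(2)}(x_i).$$

Let $W_k=\sup_{f\in\mathcal I(\Phi_*)}\sum_{i:y_i=k}\sigma_if(\kappa_{x_i})\geqslant0$. By (9) and (F2), $\mathbb EW_k^2\leqslant K|\{i:y_i=k\}|$. Hence
$$Q_1\leqslant B\,\mathbb E\max_kW_k\leqslant B\Big(\sum_k\mathbb EW_k^2\Big)^{1/2}\leqslant KB\sqrt m.$$

The function $g_{(2)}$ is invariant under permutations of the components. In $Q_2$, we may thus restrict the supremum to $b_1\geqslant\dots\geqslant b_C$. The second largest coordinate is a $1$-Lipschitz function on Euclidean $\mathbb R^C$. With independent signs $\sigma_{ik}$, the vector-contraction inequality of Maurer (2016) gives, on this restricted class,
$$Q_2\leqslant\sqrt2\ \mathbb E\sup\sum_{i,k}\sigma_{ik}g_k(x_i)\leqslant\sqrt2\ \mathbb E\sup\sum_kb_kW'_k,$$
where $W'_k=\sup_{f\in\mathcal I(\Phi_*)}\sum_i\sigma_{ik}f(\kappa_{x_i})$. These variables are nonnegative, independent and identically distributed, and $\mathbb EW_1'^2\leqslant Km$.

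Let $\bar W_j=\frac1j\sum_{k\leqslant j}W'_k$ and $b_{C+1}=0$. Summation by parts yields
$$\sum_kb_kW'_k=\sum_jj(b_j-b_{j+1})\bar W_j\leqslant B\max_j\bar W_j.$$
The averages $\bar W_j$ form a reverse martingale, so Doob's inequality gives $\mathbb E\max_j\bar W_j\leqslant2(\mathbb EW_1'^2)^{1/2}$. Therefore $Q_2\leqslant KB\sqrt m$.

The loss takes its values in $[0,1]$ and dominates the indicator of an error. By Theorem 3.3 in Mohri et al. (2018), with probability at least $1-2^{-B}\delta$,
$$\sup_{g\in\mathcal G_B}\big(L(g)-L_{1,m}(g)\big)\leqslant\frac{KB}{\sqrt m}+\sqrt{\frac{B\ln2+\ln(1/\delta)}{2m}}.$$
Take a union bound over $B\in\mathbb N^*$. For each $g$, use the smallest $B$ such that $g\in\mathcal G_B$, which is at most $1+\sum_kb_k$. ∎

*Proof of Proposition 1* For the first assertion, we use the geometric description of the hard-margin support vector machine (Bennett and Bredensteiner 2000). With probability $1-2^{1-m}$, both categories appear in the sample and the $X_i$ are distinct. The vectors $\kappa_{X_i}$ are then linearly independent, so the convex hulls of the two categories are disjoint.

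Let $(O_1,O_2)$ be a pair of closest points of these hulls, at distance $\zeta>0$. Every $z$ in the first hull satisfies $\langle z-O_1,O_2-O_1\rangle\leqslant0$, and hence $\|z-O_2\|^2-\|z-O_1\|^2\geqslant\zeta^2$. The symmetric inequality holds in the second hull. With $p=2$, $R_1=R_2=0$ and $a_1=a_2=2\gamma/\zeta^2$, all the margins are at least $\gamma$, so the objective function vanishes. Since $Y$ is uniform and independent of $X$, every function has risk at least $\frac12$.

For the second assertion, let $X$ be uniform on an orthonormal basis $(e_i)$ of $\mathbb R^D$, and let $Y$ be uniform and independent of $X$. For $\varepsilon\in\{-1,1\}^D$, take
$$p=2,\qquad O_1=-O_2=\frac1{\sqrt D}\sum_i\varepsilon_ie_i,\qquad a_1=a_2=\frac{\gamma\sqrt D}2,\qquad R_1=R_2=2\gamma\sqrt D.$$
Then $h=h^+$ on the support of $X$, $\rho_h(e_i,1)=-\rho_h(e_i,2)=\gamma\varepsilon_i$, and $L(h)=\frac12$.

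Let $\xi_i$ be the number of examples equal to $(e_i,1)$ minus the number of examples equal to $(e_i,2)$. The best choice of $\varepsilon$ gives
$$L(h)-L_{\gamma,m}(h^+)=\frac1{2m}\sum_{i=1}^D|\xi_i|.$$
Finally, $\mathbb E\xi_i^2=m/D$ and $\mathbb E\xi_i^4\leqslant m/D+3(m/D)^2\leqslant4(m/D)^2$. By (3), $\mathbb E|\xi_i|\geqslant\frac12\sqrt{m/D}$, which concludes the proof. ∎
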